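# Oracle Accuracy in Incoherent Matrix Completion under Unknown Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $d_1\times d_2$ matrix of rank $r$ and coherence $\mu$ from entries that are drawn independently from an unknown distribution and observed with sub-Gaussian noise of level $\sigma$. We assume only that each entry is sampled at least as often, on average, as in a uniform sample of size $n\le d_1d_2$. Let $d=d_1+d_2$. We propose an iterative convex method that, given $r,\mu,\sigma$ and $n$, runs in polynomial time. For $n\gtrsim\mu rd\log^5d$, its mean squared error is with high probability at most of order $\sigma^2(rd/n)\{1+\mu^2r^2d(\log d)/n\}$. It is therefore exact in the noiseless case, and it attains the oracle rate $\sigma^2rd/n$ when also $n\gtrsim\mu^2r^2d\log d$. No condition is placed on the singular values, the aspect ratio or the largest sampling probability. We also give a lower bound for square matrices with $\mu^4r^6\ll d$ and a Poisson number of observations. When $\mu^2r^{3/2}d\lesssim n\ll\mu^2r^2d$, no low-degree polynomial estimator improves on our bound by more than a logarithmic factor, although exhaustive search comes within a logarithmic factor of the oracle rate.

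## 1 Introduction

Consider an unknown matrix $\Theta\in\mathbb R^{d_1\times d_2}$ with index set $\Omega^*$, and put $d=d_1+d_2$. The data are iid pairs $(\omega_i,y_i)$, $i\le N$, with $\omega_i\in\Omega^*$ and
$$y_i=\Theta_{\omega_i}+\varepsilon_i,\qquad E[e^{t\varepsilon_i}\mid\omega_i]\le e^{\sigma^2t^2/2}\quad\forall t\in\mathbb R.\tag{1}$$
The law of $\omega_i$ is unknown and may depend on $\Theta$. We assume that, for some $\pi_0\in(0,1]$,
$$\pi_\omega:=N\,P\{\omega_1=\omega\}\ge\pi_0\quad\forall\omega\in\Omega^*.\tag{2}$$
Let $n=\pi_0d_1d_2$. Under (2), each $\omega_i$ is a uniform draw with probability $n/N$, but we are not told which draws are uniform. The target belongs to the class $\mathbb M(r,\mu)$, $\mu\ge1$, of matrices of rank at most $r$ whose compact SVD $UDV^\top$ satisfies
$$\max_j|U_{j\cdot}|^2\le\ell_1:=\mu r/d_1,\qquad\max_k|V_{k\cdot}|^2\le\ell_2:=\mu r/d_2.$$

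Without noise, the non-uniform draws do no harm. Nuclear norm minimization recovers $\Theta$ from order $\mu rd\log^2d$ uniform entries [6], a bound recently lowered to $\mu rd\log d$ [13, 25], and it stays exact when entries are added.

With noise, the benchmark is the mean squared error $\sigma^2rd/n$ of an oracle that has a uniform sample and knows the tangent space at $\Theta$ [4]. Sun and Zhang [22] sought a convex method with error proportional to the noise level, so that one theorem would cover both cases. Under uniform sampling, their calibrated spectrum elastic net has error of order $\sigma^2rd(\log d)/n$ when $n\gtrsim\mu^2r^2d\log d$ and further coherence conditions hold. They suspected that the second factor $r$ came from their proof. Noise-proportional bounds for the nuclear penalty alone were later proved in [7], also under uniform sampling.

Less is known about noisy data under (2). The bounds in [15, 17, 24] allow non-uniform sampling but do not vanish with $\sigma$. The semi-random algorithms in [8, 14] treat exact data or bounded perturbations, with sample sizes polynomial in $r$.

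Our aim is to reach the oracle rate in polynomial time under (2) alone, and to find how many observations this takes. For $n\gtrsim\mu rd\log^5d$, our estimator satisfies
$$\frac{\|\widehat\Theta-\Theta\|_{(F)}^2}{d_1d_2}\lesssim\frac{\sigma^2rd}{n}\Big(1+\frac{\mu^2r^2d\log d}{n}\Big)$$
with high probability. The second factor is bounded at the sample size $\mu^2r^2d\log d$ that appears in [22]. We then show that, with unknown sampling, the factor $\mu^2r^2d/n$ is unavoidable for low-degree polynomial estimators in the range of parameters given in Theorem 3. Exhaustive search avoids it. The lower bound is evidence of a computational barrier, and it does not cover all polynomial-time algorithms.

The method rests on two ideas. First, a bound on the Frobenius error of a preliminary estimate confines $\Theta$ to a convex set on which the curvature of a weighted loss can be certified spectrally. Second, the sample need not be balanced everywhere. We balance it where we can, and cover the remaining entries with fresh observations.

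Section 2 describes the algorithm and Section 3 gives its error bounds. Section 4 states the lower bound. All proofs are in Section 5.

We write $\|\cdot\|_{(N)}$, $\|\cdot\|_{(S)}$, $\|\cdot\|_{(F)}$ and $\|\cdot\|_\infty$ for the nuclear, spectral, Frobenius and entrywise maximum norms, and $|\cdot|$ for the Euclidean norm. The trace inner product is $\langle\cdot,\cdot\rangle$, the entrywise product is $\circ$, and $M^{\circ2}=M\circ M$. The matrix $E_\omega$ has a single one at $\omega$, and $\mathbf 1$ is the matrix of ones. For a projection, $P^\perp=I-P$. We put $\ell=\ell_1+\ell_2=\mu rd/(d_1d_2)$. The numerical constants $C,c>0$ may change from line to line, while $C_0\le C_1$ and $C_2$ are large numerical constants fixed in that order. Our sample size conditions force $d$ to be large, which we use without comment.

## 2 An algorithm for localized and balanced least squares

Each iteration has a localization step, a balancing step and a least squares step. Localization uses two norms, related to the local max norms of [9]:
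$$\|X\|_{(row)}=\min\{\|B\|_{(F)}:X=AB^\top,\ \max_j|A_{j\cdot}|^2\le\ell_1\},$$
$$\|X\|_{(col)}=\min\{\|A\|_{(F)}:X=AB^\top,\ \max_k|B_{k\cdot}|^2\le\ell_2\}.$$
The inner dimension is unrestricted. Thus $\|X\|_{(row)}\le t$ if and only if $\left(\begin{smallmatrix}S_1&X\\X^\top&S_2\end{smallmatrix}\right)\succeq0$ for some $S_1$ with diagonal at most $\ell_1$ and some $S_2$ with trace at most $t^2$. Both unit balls are therefore convex and have semidefinite descriptions.

Let $M$ be the current estimate and $\delta$ a bound on its error. Minimize $\langle I-S,MM^\top\rangle$ subject to $0\preceq S\preceq I$ and $\max_jS_{jj}\le\ell_1$. Let $P_1$ project onto the eigenvectors of the minimizer with eigenvalues at least $1/2$. Define $P_2$ in the same way from $M^\top M$ and $\ell_2$. With $M_r$ a best rank-$r$ approximation of $M$, let $\mathbb K$ be the set of matrices $Z$ such that
$$\|Z-M\|_{(F)}\le\delta,\quad\|Z-M_r\|_{(N)}\le3\sqrt r\,\delta,\quad\|P_1^\perp ZP_2^\perp\|_{(row)}\vee\|P_1^\perp ZP_2^\perp\|_{(col)}\le6\delta.$$

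**Lemma 1.** *(i) For all $X$ and $Y$, $\|X\circ Y\|_{(N)}\le\sqrt{\ell_1\ell_2}\,\|X\|_{(row)}\|Y\|_{(col)}$.*

*(ii) The diagonal entries of $P_a$ are at most $2\ell_a$, $a=1,2$. If $\Theta\in\mathbb M(r,\mu)$ and $\|M-\Theta\|_{(F)}\le\delta$, then $\Theta\in\mathbb K$.*

The balancing step takes a fresh batch of observations, numbered $1,\dots,2m$. Set
$$p=\pi_0m/N,\qquad\tau=p+C_0\ell_1\ell_2\,d\log d.$$
We will always have
$$C_1\ell\log^4d\le p\le1.\tag{3}$$
To each $\omega=(j,k)$ attach three vectors of length at most one,
$$x_{0,\omega}=\frac{(e_j,e_k)}{\sqrt2}\in\mathbb R^d,\qquad x_{1,\omega}=\frac{\mathrm{vec}(P_1E_\omega)}{\sqrt{2\ell_1}},\qquad x_{2,\omega}=\frac{\mathrm{vec}(E_\omega P_2)}{\sqrt{2\ell_2}}.$$
Let $X_{a,\omega}=x_{a,\omega}x_{a,\omega}^\top$ and $(v_0,v_1,v_2)=(d,1/\ell_1,1/\ell_2)$. Then $\sum_\omega X_{a,\omega}\preceq(v_a/2)I$ and $1/\ell\le v_a\le d$. Put $\eta_a=\sqrt{(\log d)/(\tau v_a)}$.

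**Algorithm 1 (weights).** *Start with $H_a=F_a=0$ for $a=0,1,2$. For $i=1,\dots,m$:*

- *Compute $W_a^\pm=\exp\{\pm\eta_a(H_a-F_a)-8\eta_a^2(H_a+F_a)\}$ and*
$$A_i=\Big\{\omega:\sum_a\eta_a\langle W_a^+-W_a^-,X_{a,\omega}\rangle\le0\Big\}.$$
- *Set $w_i=1$ if $\omega_i\in A_i$, and $w_i=0$ otherwise.*
- *For each $a$, add $w_iX_{a,\omega_i}$ to $H_a$ and add $(\tau/m)\sum_{\omega\notin A_i}X_{a,\omega}$ to $F_a$.*

*Finally, let $g_\omega=\#\{i\le m:\omega\in A_i\}/m$, and set $w_i=g_{\omega_i}$ for $m<i\le2m$.*

**Lemma 2.** *Let $h=\sum_{i\le m}w_iE_{\omega_i}$ and $\Gamma=h-\tau(\mathbf 1-g)$. Under (3), for every sequence of locations,*
$$\Big\|\sum_\omega\Gamma_\omega X_{a,\omega}\Big\|_{(S)}\le22\sqrt{\tau v_a\log d},\qquad a=0,1,2.$$

The lemma says that $h+\tau g$ is close to $\tau\mathbf 1$. In other words, the loss on the first half of the batch becomes well conditioned when a Frobenius penalty with weights $\tau g$ is added. The Frobenius penalty has this role in [22], where its bias is removed by rescaling. Rescaling is unavailable when the sampling law is unknown. We instead let the second half of the batch supply the missing curvature, which causes no bias.

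Let $\mathbb B$ be the set of $Z$ such that $|Z_{\omega_i}-y_i|\le4\sigma\sqrt{\log d}$ whenever $i$ is the first observation of the batch at its location. The new estimate is
$$M^+\in\mathop{\rm arg\,min}_{Z\in\mathbb K\cap\mathbb B}\ \sum_{i=1}^{2m}w_i(y_i-Z_{\omega_i})^2,\tag{4}$$
with $M^+=M$ if the constraint set is empty.

**Algorithm 2 (estimator).** *Let $J=\lceil4\log d\rceil$. Form an initial batch of size $\lfloor N/2\rfloor$, and further disjoint batches of sizes $2m_t$, where $m_t=\lfloor N(t^{-2}+J^{-1})/12\rfloor$ for $t\le J$. Let $M$ minimize the nuclear norm over the set $\mathbb B$ of the initial batch, and let $\delta=\sigma d^5$. For $t=J,J-1,\dots,1$:*

- *Compute $P_1$, $P_2$ and $\mathbb K$ from $(M,\delta)$.*
- *Run Algorithm 1 on batch $t$, and replace $M$ by (4).*
- *Replace $\delta$ by $\delta/4+C_2\sigma\min\{\sqrt{rd\tau}/p,\sqrt{d_1d_2\log d}\}$.*

*Return $\widehat\Theta=M$.*

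The algorithm uses $O(\log d)$ semidefinite programs and $O(N)$ spectral decompositions, all of polynomial size. As is customary, we treat these as computed exactly. Its tuning parameters are $r,\mu,\sigma$ and $\pi_0$.

## 3 Analysis of estimation accuracy

We begin with a deterministic bound for one iteration. Define
$$\mathbb D=\big\{\Delta:\|\Delta\|_{(F)}\le1,\ \|P_1^\perp\Delta P_2^\perp\|_{(row)}\vee\|P_1^\perp\Delta P_2^\perp\|_{(col)}\le6\big\}.$$

**Theorem 1.** *Let $\Theta\in\mathbb M(r,\mu)$ and $\|M-\Theta\|_{(F)}\le\delta$. Suppose that*
$$\|\Delta\|_{(F)}^2\le2^{-7}+\min\Big\{\frac4p\sum_{i\le2m}w_i\Delta_{\omega_i}^2,\ 2d_1d_2\max_{i\le2m}\Delta_{\omega_i}^2\Big\}\quad\forall\Delta\in\mathbb D,\tag{5}$$
$$\Theta\in\mathbb B,\qquad\Big\|\sum_{i\le2m}w_i\varepsilon_iE_{\omega_i}\Big\|_{(S)}\le\lambda.\tag{6}$$
*Then*
$$\|M^+-\Theta\|_{(F)}\le\delta/4+\min\big\{136\sqrt r\,\lambda/p,\ 12\sigma\sqrt{d_1d_2\log d}\big\}.$$

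Iterating this bound gives our main result.

**Theorem 2.** *There is a numerical constant $C$ with the following property. Suppose that (1) and (2) hold, $\Theta\in\mathbb M(r,\mu)$ and*
$$n\ge C\mu rd\log^5d.\tag{7}$$
*Then, with probability at least $1-d^{-2}$, the output of Algorithm 2 satisfies*
$$\frac{\|\widehat\Theta-\Theta\|_{(F)}^2}{d_1d_2}\le C\sigma^2\min\Big\{\frac{rd}{n}\Big(1+\frac{\mu^2r^2d\log d}{n}\Big),\ \log d\Big\}.\tag{8}$$
*In particular, $\widehat\Theta=\Theta$ if $\sigma=0$, and the error is at most $2C\sigma^2rd/n$ if $n\ge\mu^2r^2d\log d$.*

The next lemma connects the two theorems.

**Lemma 3.** *Suppose that (1), (2) and (3) hold. Let $P_1,P_2$ be projections, independent of the batch, with diagonals bounded by $2\ell_1,2\ell_2$. With probability at least $1-d^{-4}$, the weights of Algorithm 1 satisfy (5) and (6) with $\lambda=C\sigma\sqrt{\tau d}$.*

The lemma explains the shape of (8). A spectral certificate for the entrywise squares of the errors needs a sampling intensity of order $\ell_1\ell_2d\log d$. We therefore retain observations up to intensity $\tau$ and pay for their noise, while the guaranteed curvature is only of order $p$. The ratio $\tau/p$ gives the factor in parentheses. Without computational constraints, no certificate is needed.

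**Proposition 1.** *Under the conditions of Theorem 2, an estimator based on rank-constrained least squares has $\|\widehat\Theta-\Theta\|_{(F)}^2/(d_1d_2)\le C\sigma^2rd(\log N)/n$ with probability at least $1-d^{-2}$.*

We now compare (8) with earlier bounds. Theorem 3 of [22] gives the error $32\sigma^2rd(\log d)/n$. It requires uniform sampling, $n\gtrsim\mu^2r^2d\log d$, and conditions on $\|UV^\top\|_\infty$, the spikiness of $\Theta$ and the spread of its singular values. At that sample size, Theorem 2 removes the uniformity, these three conditions and the logarithm in the error. Its requirement (7) is an additional restriction only when $\mu r\lesssim\log^4d$. On the other hand, the elastic net is much cheaper to compute and does not use $r$ or $\mu$.

For general sampling and $\|\Theta\|_\infty\le a$, the bound in Theorem 7 of Klopp [15] is of order at least
$$\frac Nn\,\max(\sigma^2,a^2)\,\frac{rd\log d}{n}.$$
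It deteriorates as observations are added with $n$ fixed, whereas (8) does not depend on $N$. Wang, Wong, Mao and Chan [24] avoid this deterioration with balancing weights. For a target of max norm at most $\beta$, their rate is $(\beta^2+\beta\sigma)\sqrt{d/n}$ up to a logarithm. Neither paper assumes incoherence. With that assumption, Theorem 2 gives both the fast rate and proportionality to $\sigma^2$.

Reweighting a semi-random sample to resemble a uniform one is due to Cheng and Ge [8]. Kelner, Li, Liu, Sidford and Tian [14] combined adaptive reweighting with iterative error reduction. Both algorithms run in nearly linear time, but neither analysis gives an error that decreases by averaging random noise. Among our tools, Lemma 1(i) is a variant of Lemma 1 in [24], and the potential in Algorithm 1 comes from matrix multiplicative weights [1].

## 4 The extra factor of the rank

In this section the sample size is Poisson. Equivalently, the entries are observed independent Poisson$(\pi_\omega)$ numbers of times, with $\pi_\omega\ge\pi_0$. Theorem 2 and Proposition 1 carry over by conditioning on $N$ and replacing $\pi_0$ by $\pi_0/2$. When $\|\Theta\|_\infty\le\sigma$, truncating the estimates at $\pm\sigma$ turns them into bounds in expectation.

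Write $O_i=(\omega_i,y_i)$. A statistic has *degree at most $L$* if it has the form
$$f=\sum_{l=0}^L\ \sum_{i_1,\dots,i_l\ \rm distinct}f_l(O_{i_1},\dots,O_{i_l}),\tag{9}$$
with measurable kernels of at most polynomial growth in the responses. This includes every polynomial of degree $L$ in the counts and response sums of the entries. An estimator has degree at most $L$ if each of its entries does. Such estimators are a standard model of efficient computation in high-dimensional estimation [19, 20].

**Theorem 3.** *There is a numerical constant $c>0$ with the following property. Let $d_1=d_2$, and let $r\ge4$, $\mu\ge1$ and $L\ge1$ be integers such that*
$$d\le n\le c\mu^2r^2d,\qquad L^9\mu^4r^6\le cd.\tag{10}$$
*For every estimator of degree at most $L$, there are $\Theta\in\mathbb M(r,\mu)$ with $\|\Theta\|_\infty\le\sigma$, intensities $\pi_\omega\in[\pi_0,1]$ and errors satisfying (1) for which*
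$$\frac{E\|\widehat\Theta-\Theta\|_{(F)}^2}{d_1d_2}\ge c\sigma^2\min\Big\{\frac{rd}{n}\cdot\frac{\mu^2r^2d}{n},\ \frac1{\mu^2}\Big\}.\tag{11}$$
*For $\mu=1$, the errors can be taken to be iid normal.*

Suppose that (7) and (10) hold. Then (8) and (11) agree up to a factor $\log d$ if $n\ge\mu^2r^{3/2}d$. For bounded $\mu$ they agree in this sense over the whole range, at the value $\sigma^2\min\{1,r^3d^2/n^2\}$. Under (10), low-degree estimators miss the oracle rate by an unbounded factor whenever $\mu^2rd\ll n\ll\mu^2r^2d$.

Theorem 3 is unconditional, but it concerns only estimators of the form (9), and we do not claim that Algorithm 2 has this form. It says nothing against the suspicion in [22], which concerned uniform sampling. It also differs from the worst-case hardness results in [12], where the pattern need not contain a uniform sample.

The construction oversamples the zero entries of $\Theta$. This adds noise without adding signal. The pattern of zeros is spread over about $r^2$ directions, so it is hidden from spectral methods, in the spirit of quiet planting [2].

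## 5 Proofs

### 5.1 Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** (i) Let $X=AB^\top$ and $Y=A'B'^\top$ attain the two norms. Then
$$(X\circ Y)_{jk}=\langle A_{j\cdot}\otimes A'_{j\cdot},\,B_{k\cdot}\otimes B'_{k\cdot}\rangle.$$
The factors in this representation have Frobenius norms at most $\sqrt{\ell_1}\|A'\|_{(F)}$ and $\sqrt{\ell_2}\|B\|_{(F)}$. Their product bounds the nuclear norm.

(ii) The minimizer $S$ satisfies $P_1\preceq2S$ and $P_1^\perp\preceq2(I-S)$. The first inequality bounds the diagonal of $P_1$. Since $UU^\top$ is feasible, the second gives
$$\|P_1^\perp M\|_{(F)}^2\le2\|(I-UU^\top)M\|_{(F)}^2\le2\delta^2.$$
Hence $\|P_1^\perp UD\|_{(F)}=\|P_1^\perp\Theta\|_{(F)}\le(1+\sqrt2)\delta$. Also, row $j$ of $P_1^\perp U$ has length at most $|U_{j\cdot}|+|P_1e_j|\le(1+\sqrt2)\sqrt{\ell_1}$. The same bounds hold for $P_2$ and $V$. The two factorizations
$$P_1^\perp\Theta P_2^\perp=(P_1^\perp U)(P_2^\perp VD)^\top=(P_1^\perp UD)(P_2^\perp V)^\top$$
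now bound both norms by $(1+\sqrt2)^2\delta\le6\delta$. Finally, $\Theta-M_r$ has rank at most $2r$ and Frobenius norm at most $2\delta$. Its nuclear norm is therefore at most $3\sqrt r\delta$. $\square$

**Proof of Lemma 2.** By (3), $\tau v_a\ge p/\ell\ge256\log d$, so $\eta_a\le1/16$. Moreover, $m\ge pd_1d_2$, and $\ell\le1$ implies $d\le d_1d_2$. Thus
$$\tau d=pd+C_0\ell^2d_1d_2\log d\le2m.$$
It follows that the increments $X_a$ of $H_a$ and $Y_a$ of $F_a$ at any step lie between $0$ and $I$.

The exponent of $W_a^\pm$ changes by $S=\pm\eta_a(X_a-Y_a)-8\eta_a^2(X_a+Y_a)$. The coefficients of $X_a$ and $Y_a$ here are at most $2\eta_a$ in absolute value. Hence $\|S\|_{(S)}\le1$ and $S^2\preceq8\eta_a^2(X_a+Y_a)$, which gives
$$e^S\preceq I+S+S^2\preceq I\pm\eta_a(X_a-Y_a).$$
By the Golden–Thompson inequality, the potential $\Phi=\sum_a\mathrm{trace}(W_a^++W_a^-)$ increases by at most
$$\sum_a\eta_a\langle W_a^+-W_a^-,X_a\rangle-\sum_a\eta_a\langle W_a^+-W_a^-,Y_a\rangle.$$
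By the definition of $A_i$, the first sum is nonpositive and the second is nonnegative. So $\Phi$ never exceeds its initial value, which is at most $d^3$.

At the end, every exponent therefore has largest eigenvalue at most $3\log d$. Also $\|F_a\|_{(S)}\le\tau v_a/2$. With $\epsilon=\|H_a-F_a\|_{(S)}$, we obtain
$$\epsilon\le8\eta_a(\tau v_a+\epsilon)+3\eta_a^{-1}\log d.$$
Since $8\eta_a\le1/2$, this gives $\epsilon\le22\sqrt{\tau v_a\log d}$. Finally, $H_a-F_a=\sum_\omega\Gamma_\omega X_{a,\omega}$. $\square$

**Proof of Theorem 1.** The case $\delta=0$ is trivial. By Lemma 1, $\Theta$ is feasible in (4). Thus $\Delta=M^+-\Theta$ satisfies $\Delta/(2\delta)\in\mathbb D$ and $\|\Delta\|_{(N)}\le6\sqrt r\delta$. Comparing the losses at $M^+$ and $\Theta$ gives
$$\sum_iw_i\Delta_{\omega_i}^2\le2\lambda\|\Delta\|_{(N)}\le12\lambda\sqrt r\delta.$$
By (5),
$$\|\Delta\|_{(F)}^2\le\delta^2/32+48\lambda\sqrt r\delta/p\le\delta^2/16+8(48\lambda\sqrt r/p)^2.$$
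This yields the first bound. Since $M^+$ and $\Theta$ both lie in $\mathbb B$, we have $|\Delta_{\omega_i}|\le8\sigma\sqrt{\log d}$ for all $i$. So (5) also gives $\|\Delta\|_{(F)}^2\le\delta^2/32+128\sigma^2d_1d_2\log d$, which yields the second bound. $\square$

### 5.2 Proof of Lemma 3

We use two published results.

**(A)** (Srebro, Sridharan and Tewari [21, Theorem 1], for the squared loss.) Let $\mathcal F$ be a class of functions bounded by $B$. Suppose that $E\sup_{f\in\mathcal F}|\sum_{i\le s}\xi_if(x_i)|\le R\sqrt s$ for all points $x_1,\dots,x_s$, where the $\xi_i$ are random signs. Then an iid sample of size $s$ satisfies, with probability at least $1-e^{-t}$,
$$Ef^2\le\frac2s\sum_{i\le s}f(x_i)^2+\frac{C(R^2\log^3s+B^2t)}s\quad\forall f\in\mathcal F.$$

**(B)** (Bandeira and van Handel [3].) Let $X\in\mathbb R^{d_1\times d_2}$ have independent entries with $Ee^{tX_\omega}\le e^{t^2s_\omega/2}$ for all $t$. Let $\bar s$ be the largest row or column sum of $(s_\omega)$. With probability at least $1-d^{-5}$,
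$$\|X\|_{(S)}^2\le C\big(\bar s+\max_\omega s_\omega\log d\big).$$
For Gaussian entries, this is their Theorem 3.1 with Gaussian concentration. The sub-Gaussian form follows by symmetrizing and comparing even moments in $E\,\mathrm{trace}(XX^\top)^{\lceil\log d\rceil}$.

For $\Delta\in\mathbb D$, write $\Delta=\Delta_1+\Delta_2+\Delta_3$, where
$$\Delta_1=P_1\Delta,\qquad\Delta_2=P_1^\perp\Delta P_2,\qquad\Delta_3=P_1^\perp\Delta P_2^\perp.$$
The diagonal bounds on $P_1$ and $P_2$ give $\|\Delta_1\|_{(row)}\le\sqrt2$ and $\|\Delta_2\|_{(col)}\le\sqrt2$. Together with $\|\Delta_3\|_{(row)}\le6$, these imply $\|\Delta\|_\infty\le9\sqrt\ell$.

*Step 1: the first half of the batch.* The matrix $2\sum_\omega\Gamma_\omega X_{0,\omega}$ has $\Gamma$ as an off-diagonal block. Its diagonal consists of the row and column sums of $\Gamma$. By Lemma 2, these sums and $\|\Gamma\|_{(S)}$ are at most $44\sqrt{\tau d\log d}$ in absolute value.

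Evaluating the quadratic forms for $a=1,2$ at $\mathrm{vec}(\Delta_a)$ gives
$$|\langle\Gamma,\Delta_a^{\circ2}\rangle|\le44\sqrt{\tau\ell_a\log d}.$$
The remaining part of $\Delta^{\circ2}$ is
$$2\Delta_1\circ\Delta_2+2\Delta_1\circ\Delta_3+2\Delta_3\circ\Delta_2+\Delta_3\circ\Delta_3.$$
By Lemma 1(i), its nuclear norm is at most $(4+24\sqrt2+36)\sqrt{\ell_1\ell_2}\le74\sqrt{\ell_1\ell_2}$. For large $C_0$ and $C_1$, therefore,
$$|\langle\Gamma,\Delta^{\circ2}\rangle|\le44\sqrt{\tau\log d}\,\big(\sqrt{\ell_1}+\sqrt{\ell_2}+74\sqrt{\ell_1\ell_2d}\big)\le2^{-8}\tau.$$
Since $\tau\ge p$, we conclude that
$$\langle\mathbf 1-g,\Delta^{\circ2}\rangle\le2^{-8}+\frac1p\sum_{i\le m}w_i\Delta_{\omega_i}^2.\tag{12}$$

*Step 2: the second half of the batch.* Condition on the first half, so that $g$ is fixed. We apply (A) to the functions $\omega\mapsto\sqrt{g_\omega}\Delta_\omega$ with $\Delta\in\mathbb D$.

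Take any $s$ locations, repeats allowed, and put $\Xi=\sum_i\xi_i\sqrt{g_{\omega_i}}E_{\omega_i}$. Then
$$E\sup_{\mathbb D}|\langle\Xi,\Delta_1+\Delta_2\rangle|\le E\|P_1\Xi\|_{(F)}+E\|\Xi P_2\|_{(F)}\le2\sqrt{\ell s}.$$
Let $a_j$ and $b_k$ count the locations in row $j$ and column $k$. Split $\Xi=\Xi'+\Xi''$, where $\Xi'$ collects the locations $(j,k)$ with $a_j\ge b_k$. Let $Q=\mathrm{diag}(\sqrt{a_j})$, omitting empty rows. If $\Delta_3=AB^\top$ attains the row norm, then
$$|\langle\Xi',\Delta_3\rangle|\le\|Q^{-1}\Xi'\|_{(S)}\|QA\|_{(F)}\|B\|_{(F)}\le6\sqrt{\ell_1s}\,\|Q^{-1}\Xi'\|_{(S)}.$$
The variances of the entries of $Q^{-1}\Xi'$ sum to at most one in each row. They also sum to at most one in each column, because $a_j\ge b_k$ on the support. Hence $E\|Q^{-1}\Xi'\|_{(S)}\le\sqrt{2\log d}$ by [23, Theorem 4.1.1]. The column norm handles $\Xi''$ in the same way. So (A) applies with $R^2=C\ell\log d$ and $B^2=81\ell$.

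The number of uniform draws in the second half is binomial with mean $pd_1d_2$. Except with probability $e^{-pd_1d_2/8}$, it is at least $s=\lceil pd_1d_2/2\rceil$. Let $\mathcal U$ index the first $s$ of these draws. Since $Cp^{-1}\ell\log^4d\le2^{-8}$ by (3), (A) gives, except with probability $d^{-5}$,
$$\langle g,\Delta^{\circ2}\rangle\le2^{-8}+\frac{2d_1d_2}s\sum_{i\in\mathcal U}g_{\omega_i}\Delta_{\omega_i}^2\quad\forall\Delta\in\mathbb D.\tag{13}$$
Adding (12) and (13) proves the first bound in (5). Inequality (13) with $\mathbf 1$ in place of $g$ proves the second.

*Step 3: the noise.* At most $d_1d_2$ observations are first at their location, so $P\{\Theta\notin\mathbb B\}\le2d_1d_2d^{-8}$.

Let $h'=\sum_{i>m}w_iE_{\omega_i}$. For $S\subseteq\Omega^*$, write $h(S)$ and $h'(S)$ for the sums of the entries over $S$. With $\Pi$ the law of $\omega_1$, put
$$\Lambda(S)=\sum_{i\le m}\Pi(A_i\cap S)=m\sum_{\omega\in S}\Pi(\omega)g_\omega.$$
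Each $A_i$ is determined before $\omega_i$ is drawn. Successive conditioning therefore gives $E\exp\{(1-e^{-1})\Lambda(S)-h(S)\}\le1$. Given the first half, $E\exp\{h'(S)\}\le\exp\{(e-1)\Lambda(S)\}$. By Markov's inequality,
$$h'(S)\le2\Lambda(S)+t\le4h(S)+5t$$
except with probability $2e^{-t}$. Apply this with $t=8\log d$ to every row, column and single entry.

By Step 1, the row and column sums of $h$ are at most $4\tau d$, and its entries are at most $\tau+44\sqrt{\tau d\log d}$. Since $\tau d\ge\log^4d$, the matrix $h+h'$ has row and column sums at most $C\tau d$ and entries at most $C\tau d/\log d$. Given all the locations, the weights are fixed and $w_i^2\le w_i$. Thus (B) applies with $s_\omega=\sigma^2(h+h')_\omega$ and gives (6). The failure probabilities add up to less than $d^{-4}$. $\square$

### 5.3 Proofs of Theorem 2 and Proposition 1

We first need a crude bound for the initial estimate. Its proof is the golfing argument of Gross [11], with the row and column norms used by Chen [6].

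**Proposition 2.** *Under the conditions of Theorem 2, the initial estimate satisfies $\|M-\Theta\|_{(F)}\le\sigma d^5$ with probability at least $1-d^{-3}$.*

**Proof.** Let $\mathcal P_TZ=UU^\top Z+ZVV^\top-UU^\top ZVV^\top$ be the projection onto the tangent space. Define
$$[Z]=\max\Big\{\frac{\|Z\|_\infty}{\sqrt{\ell_1\ell_2}},\ \max_j\frac{|Z_{j\cdot}|}{\sqrt{\ell_1}},\ \max_k\frac{|Z_{\cdot k}|}{\sqrt{\ell_2}}\Big\}.$$
Except with probability $e^{-cn}$, the initial batch contains $J'=\lceil3\log_2d\rceil$ groups of $s\ge C\mu rd\log d$ uniform draws. For group $l$, let
$$\mathcal R_lZ=\frac{d_1d_2}s\sum_iZ_{\omega_i}E_{\omega_i}-Z.$$

Fix $Z$ with $[Z]=1$ and let $S=\mathcal R_lZ$. Consider
$$S,\qquad S_{j\cdot}V/\sqrt{\ell_1},\qquad U^\top S_{\cdot k}/\sqrt{\ell_2},\qquad\mathcal P_T\mathcal R_l\mathcal P_T.$$
Each is a sum of independent centered terms of norm at most $2\mu rd/s$, with variance parameter at most $\mu rd/s$. For the last one, this uses $\|\mathcal P_TE_\omega\|_{(F)}^2\le\ell$. By the matrix Bernstein inequality [23, Theorem 6.1.1], all of them have norm at most $1/6$, except with probability $d^{-5}$. Bounding the three terms of $\mathcal P_TS$ separately then gives $[\mathcal P_TS]\le1/2$.

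Set $Z_0=UV^\top$, so that $[Z_0]\le1$. Let $Z_l=-\mathcal P_T\mathcal R_lZ_{l-1}$ and $Y=\sum_{l=1}^{J'}(\mathcal R_lZ_{l-1}+Z_{l-1})$. The groups are independent, so the preceding bounds apply at every step. The matrix $Y$ is supported on the observed entries, and
$$UV^\top=Y-\mathcal P_T^\perp Y+Z_{J'},\qquad\|\mathcal P_T^\perp Y\|_{(S)}\le1/3,\qquad\|Z_{J'}\|_{(F)}\le d^{-2}.$$
In particular, $\|Y\|_{(S)}\le2$ and $\sum_\omega|Y_\omega|\le d^2$.

Let $\Delta=M-\Theta$, $\Delta'=\mathcal P_T\Delta$ and $\Delta''=\Delta-\Delta'$. On the event $\Theta\in\mathbb B$, the observed entries of $\Delta$ are bounded by $t_0=8\sigma\sqrt{\log d}$. The bound on $\mathcal P_T\mathcal R_1\mathcal P_T$ then gives
$$\|\Delta'\|_{(F)}\le d\,(t_0+\|\Delta''\|_{(N)}).$$
Since $\|M\|_{(N)}\le\|\Theta\|_{(N)}$, the subgradient inequality gives
$$\|\Delta''\|_{(N)}\le-\langle UV^\top,\Delta\rangle\le d^2t_0+\|\Delta''\|_{(N)}/3+d^{-2}\|\Delta'\|_{(F)}.$$
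Together these imply $\|\Delta''\|_{(N)}\le4d^2t_0$ and $\|\Delta\|_{(F)}\le Cd^3t_0\le\sigma d^5$. $\square$

**Proof of Theorem 2.** The batches fit in the sample because $2\sum_tm_t\le N/2$. Batch $t$ has $p\ge\pi_0\max(t^{-2},J^{-1})/24$, so (7) implies (3). The projections used with a batch depend only on batches used earlier. By Proposition 2, Lemma 3 and Theorem 1, the inequality $\|M-\Theta\|_{(F)}\le\delta$ holds throughout the algorithm, except with probability $d^{-3}+Jd^{-4}\le d^{-2}$.

Every batch has $\tau\le\bar\tau:=\pi_0\{1+C_0\mu^2r^2d(\log d)/n\}$. The final radius is therefore at most
$$4^{-J}\sigma d^5+C_2\sigma\sum_{t=1}^J4^{1-t}\min\Big\{\frac{24t^2\sqrt{rd\bar\tau}}{\pi_0},\sqrt{d_1d_2\log d}\Big\}.$$
The first term is at most $\sigma$, and $\sum_tt^24^{-t}<\infty$. So the radius is at most $C\sigma\min\{\sqrt{rd\bar\tau}/\pi_0,\sqrt{d_1d_2\log d}\}$, which is (8). $\square$

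**Proof of Proposition 1.** We may assume $\sigma>0$. In Algorithm 2, replace (4) by unweighted least squares over the matrices of rank at most $r$ in $\mathbb K$. Update the radius to $\delta/4+C\sigma\sqrt{rd(\log N)/p}$. Since $N\ge d$, all radii are at most $\sigma N^6$.

Suppose that $\|M-\Theta\|_{(F)}\le\delta$. The new error $\Delta$ has rank at most $2r$ and Frobenius norm at most $2\delta$. By [5, Lemma 3.1], such matrices have a $\sigma/N$-net in Frobenius norm of log-cardinality at most $Crd\log N$. For a point $\Delta'$ of the net, (1) gives
$$P\Big\{\sum_i\varepsilon_i\Delta'_{\omega_i}>\frac18\sum_i(\Delta'_{\omega_i})^2+4\sigma^2t\Big\}\le e^{-t}.$$
Take a union bound, and use $\max_i|\varepsilon_i|\le C\sigma\sqrt{\log N}$ to pass from the net to $\Delta$. Except with probability $d^{-5}$,
$$\sum_i\Delta_{\omega_i}^2\le2\sum_i\varepsilon_i\Delta_{\omega_i}\le\frac12\sum_i\Delta_{\omega_i}^2+C\sigma^2rd\log N.$$
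Now (13), with $\mathbf 1$ in place of $g$, gives $\|\Delta\|_{(F)}^2\le\delta^2/64+C\sigma^2rd(\log N)/p$. This justifies the new radius. Summing over the batches as before completes the proof. $\square$

### 5.4 Proof of Theorem 3

By scaling, take $\sigma^2=2$. We construct a prior and bound the correlation of an entry of $\Theta$ with any statistic (9). The bound uses a recursively defined dual solution, following the method of Sohn and Wein [20].

*Step 1: a three-valued function.* Choose $q$, a power of two with odd exponent, such that $r/8<q\le r/2$. Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Then $\mathrm{Tr}(1)=1$, and cubing is a bijection of $\mathbb F_q$. On the additive group $G=\{\alpha:\mathrm{Tr}\,\alpha=0\}\times\mathbb F_q\times\mathbb F_2$, of order $q^2$, define
$$\theta(\alpha,\beta,s)=\frac{(-1)^s}{\sqrt{2q}}\sum_{t\in\mathbb F_q}(-1)^{\mathrm{Tr}(\gamma t^3+\beta t)},\qquad\gamma=\alpha+1\ne0.$$
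These are the correlation sums of Gold [10]. Squaring, and writing the second summation variable as $t+v$, gives
$$2q\theta^2=\sum_v(-1)^{\mathrm{Tr}(\gamma v^3+\beta v)}\sum_t(-1)^{\mathrm{Tr}\{t^2(\gamma v+\gamma^2v^4)\}}.$$
The inner sum vanishes unless $v=0$ or $v=\gamma^{-1/3}$. Hence
$$\psi:=2\theta^2-1=-(-1)^{\mathrm{Tr}(\beta\gamma^{-1/3})}.$$
So $\theta$ takes values in $\{0,\pm1\}$, and both $\theta$ and $\psi$ have mean zero on $G$.

By definition, $\theta$ is a combination of $q$ distinct characters with coefficients $\pm(2q)^{-1/2}$. The Fourier coefficients of $\psi$ are at most $2/q$ in absolute value, since averaging over $\beta$ against a character leaves at most one of the $q/2$ values of $\alpha$.

*Step 2: the prior.* Let $\rho=1/\mu$. Regard the rows and columns as vertices. Give each vertex an independent uniform type in $G$, and independently declare it active with probability $\rho$. For an entry $\omega$, let $x_\omega$ be the sum of the types of its endpoints. Let $\zeta_\omega$ indicate that both endpoints are active. For a small numerical constant $c_0$, set
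$$\Theta_\omega=b\,\zeta_\omega\theta(x_\omega),\qquad K=\frac{c_0\mu^2q^2d_1}n,\qquad b^2=\min\Big\{1,\frac{c_0\mu^2Kqd_1}n\Big\}.$$
Then $E\Theta_\omega^2=b^2\rho^2/2$. By (10), $1\le K\le\mu^2r^2$ and $K\pi_0\le1$.

Let $\varphi_t$ be the $N(bt,1)$ density, and define
$$\nu_0=K\pi_0\varphi_0,\qquad\nu_{\pm1}=\pi_0\varphi_{\pm1},\qquad\bar\nu=\nu_0/2+(\nu_1+\nu_{-1})/4.$$
The responses at $\omega$ form a Poisson process with intensity $\nu_{\theta(x_\omega)}$ if $\zeta_\omega=1$, and $\bar\nu$ otherwise. Thus $\pi_0\le\pi_\omega\le K\pi_0$. If $\zeta_\omega=1$, which always holds when $\mu=1$, the error is $N(0,1)$. Otherwise it is $N(0,1)$ plus an independent symmetric variable bounded by one. In both cases (1) holds.

The intensity at $o=(\omega,y)$ can be written as $\nu(o)=\{1+u(o)\}\bar\nu(y)$, where
$$u(o)=\zeta_\omega\{a_1(y)\theta(x_\omega)+a_2(y)\psi(x_\omega)\},\qquad a_1=\frac{\nu_1-\nu_{-1}}{2\bar\nu},\qquad a_2=1-\frac{\nu_0}{\bar\nu}.$$
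Since $|a_2|\le1$, the Fourier coefficients of the expression in braces are bounded by $\lambda(y)=|a_1(y)|/\sqrt{2q}+2/q$. Also $1+u(o)\ge1/\{KR(y)\}$, where $R(y)=e^{2|y|+1}$.

The inequalities $\bar\nu\ge K\pi_0\varphi_0/2$ and $|\varphi_1-\varphi_{-1}|\le2b|y|e^{|y|}\varphi_0$ give
$$\Lambda:=\int\lambda^2R\,\bar\nu\,dy\le C\pi_0\Big(\frac{b^2}{Kq}+\frac K{q^2}\Big).$$
Choosing first $c_0$ and then $c$ small, we obtain
$$d_1\rho^2\Lambda\le\frac13,\qquad\frac{(L+1)^9q^4K}{\rho^2d_1}\le\frac13.\tag{14}$$

*Step 3: a dual bound.* Fix an entry $\omega_0$. For a finite list $B$ of points of $\Omega^*\times\mathbb R$, write $u^B=\prod_{o\in B}u(o)$, and define $(1+u)^B$ in the same way. Let $W(B)=E(1+u)^B>0$. Define $\kappa$ recursively by
$$\sum_{A\subseteq B}\kappa(A)\,E\big[(1+u)^Au^{B\setminus A}\big]=E\big[\Theta_{\omega_0}u^B\big].\tag{15}$$
The sum is over sublists, and the coefficient of $\kappa(B)$ is $W(B)$. Below, integrals include summation over the locations.

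Let $f$ be as in (9), with symmetric kernels. For a list $A$ of length $l$, put
$$T_l^\nu(A)=\sum_{s=l}^L\frac{s!}{(s-l)!}\int f_s(A,\cdot)\,d\nu^{s-l}.$$
By the multivariate Mecke formula [16, Theorem 4.4], the expected sum of a kernel over distinct points of a Poisson process is its integral against the product intensity. Grouping pairs of tuples by the number of points they share, we get
$$E[f\mid\nu]=T_0^\nu,\qquad E[f^2\mid\nu]=\sum_{l=0}^L\frac1{l!}\int(T_l^\nu)^2d\nu^l.\tag{16}$$
Expanding $\nu=\bar\nu+u\bar\nu$ gives
$$T_l^\nu(A)=\sum_{s=0}^{L-l}\frac1{s!}\int T_{l+s}^{\bar\nu}(A,A')\,u^{A'}d\bar\nu^s(A').$$
Apply this identity with $l=0$, substitute (15), and apply the identity again:
$$E[\Theta_{\omega_0}f]=\sum_{s=0}^L\frac1{s!}\int T_s^{\bar\nu}(B)\,E[\Theta_{\omega_0}u^B]\,d\bar\nu^s(B)=E\sum_{l=0}^L\frac1{l!}\int\kappa\,T_l^\nu\,d\nu^l.$$
By (16) and the Cauchy–Schwarz inequality, $(E[\Theta_{\omega_0}f])^2\le\Sigma\,Ef^2$, with $\Sigma$ as defined next. Hence
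$$E(f-\Theta_{\omega_0})^2\ge\frac{b^2\rho^2}2-\Sigma,\qquad\Sigma:=\sum_{l=0}^L\frac1{l!}\int\kappa^2W\,d\bar\nu^l.\tag{17}$$

*Step 4: the support of $\kappa$.* View the locations in $B$ as edges of a bipartite multigraph. Add $\omega_0$ as a further edge, called the root, to obtain $B^+$. Call $B$ *good* if $B^+$ is connected and has no bridge.

Adding a common element of $G$ to all types on one side of a bridge changes $x_\omega$ only on the bridge, because $G$ has exponent two. So the variable $x_\omega$ of a bridge is uniform, given the other edge variables and the activities. An expectation in which a bridge carries the factor $u$ or $\Theta_{\omega_0}$ is therefore zero.

We claim that $\kappa(B)=0$ unless $B$ is good, and argue by induction on $|B|$. Let $B$ not be good.

- Suppose that the root is a bridge. Then no sublist is good and the right side of (15) is zero, so $\kappa(B)=0$.
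- Otherwise, the union $B_0$ of all good sublists is good, and only $A=B$ and $A\subseteq B_0$ can contribute to (15). If $B^+$ has a bridge, it lies in $B\setminus B_0$. Then the right side and all terms with $A\subseteq B_0$ vanish, so $\kappa(B)=0$.
- If $B^+$ has no bridge, then $B_0^+$ is a connected component of $B^+$. The right side and the terms with $A\subseteq B_0$ equal $Eu^{B\setminus B_0}$ times those in the equation for $B_0$. They cancel, so again $\kappa(B)=0$.

*Step 5: the size of $\kappa$.* For connected $B^+$, let $z(B)=|B|+2-\#\{\text{vertices of }B^+\}$ be its cycle rank. Let $B$ be good, and let $A\subseteq B$ be good or empty. We claim that, conditionally on the types and activities of the vertices of $A^+$,
$$\big|E[u^{B\setminus A}\mid A^+]\big|\le(q^2/\rho)^{z(B)-z(A)}\prod_{(\omega,y)\in B\setminus A}\rho\lambda(y).\tag{18}$$
Indeed, there are $v=|B\setminus A|-z(B)+z(A)$ vertices outside $A^+$. They must all be active, which has probability $\rho^v$. Expand each factor $u$ in characters. A term survives the expectation only if the characters at each of these $v$ vertices multiply to one. Choose a forest of $v$ edges that joins these vertices to $A^+$. The characters on the other $z(B)-z(A)$ edges of $B\setminus A$ determine those on the forest. So at most $q^{2\{z(B)-z(A)\}}$ terms survive, and (18) follows.

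For good $B$, define $\bar\kappa(B)$ by
$$|\kappa(B)|W(B)=\bar\kappa(B)\,b\rho^2(q^2/\rho)^{z(B)}\prod_B\rho\lambda(y).$$
Since $1+u\ge0$ and $E|\Theta_{\omega_0}|\le b\rho^2$, (15) and (18) give
$$\bar\kappa(B)\le1+\sum_{A\subsetneq B,\ A\text{ good}}\bar\kappa(A).$$
So $\bar\kappa(B)$ is at most the number of strictly increasing chains of good lists that end in $B$.

Write $z=z(B)$. Cycle rank increases strictly along such a chain, so the chain has at most $z$ members. If $z=1$, there is only one chain. If $z\ge2$, suppressing the vertices of degree two divides $B^+$ into at most $3(z-1)$ segments, and every good $A^+$ is a union of segments. A chain is determined by the first member that contains each segment. Hence $\bar\kappa(B)\le z^{3z}$.

Next we bound $W(B)$ from below. The graph of a good list $B$ is connected even without the root. On a spanning tree, $\prod(1+u)$ has mean one by the bridge property. Bounding the other $z-1$ factors from below gives $W(B)\ge K^{-z}\prod_BR(y)^{-1}$. Therefore
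$$\kappa(B)^2W(B)\le b^2\rho^4\,(z^6q^4K/\rho^2)^z\prod_B\rho^2\lambda(y)^2R(y).$$

It remains to count good graphs with $l\le L$ edges besides the root and cycle rank $z\le l$. Such a graph is built from the root by adding $z$ ears, where an ear is a path or cycle whose interior vertices are new. Each ear has at most $(L+1)^3$ choices of endpoints and length. The $l-z$ new vertices have at most $d_1^{l-z}$ labelings. Each graph arises from at most $l!$ lists of locations. By (14),
$$\Sigma\le b^2\rho^4\sum_{z\ge1}\Big\{\frac{(L+1)^9q^4K}{\rho^2d_1}\Big\}^z\sum_{l\ge1}(d_1\rho^2\Lambda)^l\le\frac{b^2\rho^2}4.$$
By (17), the Bayes risk at every entry is at least $b^2\rho^2/4$.

*Step 6: restriction to $\mathbb M(r,\mu)$.* By Step 1, $\Theta=A_1D_0A_2^\top$ for an invertible diagonal $q\times q$ matrix $D_0$. A row of $A_1$ or $A_2$ is zero at an inactive vertex, and otherwise lists $q$ distinct characters of the type. So the rows are independent, have squared length at most $q$, and satisfy $EA_a^\top A_a=\rho d_1I$.

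By the matrix Chernoff inequality [23, Theorem 5.1.1], both Gram matrices dominate $(\rho d_1/2)I$ outside an event $\mathcal E$ with
$$P(\mathcal E)\le2q\exp\{-d_1/(8\mu q)\}.$$
Off $\mathcal E$, the matrix $\Theta$ has rank $q$, and the rows of $U$ and $V$ have squared length at most $2q/(\rho d_1)\le\mu r/d_1$. Thus $\Theta\in\mathbb M(r,\mu)$.

Let $\mathcal L\ge0$ be the risk in (11), conditional on all types and activities. By (16), it is a sum of functions that each depend on at most $4L+2$ vertices. Every state of a vertex has probability at least $1/(\mu q^2)$. The hypercontractive inequality for finite product spaces [18, Theorem 10.21] then gives
$$\|\mathcal L\|_4\le(9\mu q^2)^{(4L+2)/4}\|\mathcal L\|_2.$$
By Hölder's inequality, $\|\mathcal L\|_2\le(9\mu q^2)^{2L+1}E\mathcal L$. Under (10), it follows that
$$E[\mathcal L;\mathcal E]\le P(\mathcal E)^{1/2}\|\mathcal L\|_2\le E\mathcal L/2.$$
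So some configuration outside $\mathcal E$ has $\mathcal L\ge b^2\rho^2/8$. Finally,
$$b^2\rho^2=\min\{\mu^{-2},\,c_0^2\mu^2q^3d_1^2/n^2\},$$
and $q>r/8$ gives (11). $\square$

## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

[2] A. S. Bandeira, J. Banks, D. Kunisky, C. Moore and A. S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*, 2021.

[3] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44, 2016.

[4] E. J. Candès and Y. Plan. Matrix completion with noise. *Proc. IEEE*, 98, 2010.

[5] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 57, 2011.

[6] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory*, 61, 2015.

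[7] Y. Chen, Y. Chi, J. Fan, C. Ma and Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 30, 2020.

[8] Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.

[9] R. Foygel, N. Srebro and R. Salakhutdinov. Matrix reconstruction with the local max norm. *NIPS*, 2012.

[10] R. Gold. Maximal recursive sequences with 3-valued recursive cross-correlation functions. *IEEE Trans. Inform. Theory*, 14, 1968.

[11] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 57, 2011.

[12] M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

[13] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[14] J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Semi-random matrix completion via flow-based adaptive reweighting. *NeurIPS*, 2024.

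[15] O. Klopp. Noisy low-rank matrix completion with general sampling distribution. *Bernoulli*, 20, 2014.

[16] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[17] S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *J. Mach. Learn. Res.*, 13, 2012.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50, 2022.

[20] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

[21] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[22] T. Sun and C.-H. Zhang. Calibrated elastic regularization in matrix completion. *NIPS*, 2012. arXiv:1211.2264.

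[23] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

[24] J. Wang, R. K. W. Wong, X. Mao and K. C. G. Chan. Matrix completion with model-free weighting. *ICML*, 2021.

[25] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
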